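\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bool}{\{0,1\}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Two families of derivative operators characterize the languages constructible from second order conservative Maltsev languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The paper characterizes the constraint languages with constants on a finite set that can be pp-constructed from a second order conservative language with a Maltsev polymorphism.
They are exactly the languages that have two families of partially symmetric Maltsev polymorphisms.
In a second order conservative language both families are defined from the Maltsev polymorphism by explicit formulas.
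Neither family can be replaced by a majority polymorphism or by any other finite system of linear identities.
\end{abstract}

\section{Introduction}

The linear identities satisfied by the polymorphisms of a constraint language determine which other languages it can simulate by gadgets, that is, pp-construct \cite{wonderland}.
Vodolazskiy \cite{source} found one such system of identities in every second order conservative language with a Maltsev polymorphism $p$. The derivative operator
$$p'(x,y,z)=\begin{cases}z,&\text{if }p(x,y,z)=x,\\ x,&\text{otherwise}\end{cases}$$
is a majority polymorphism of the language.
The formula contains an equality test, so it can give operators that no composition of $p$ gives.
We ask what else can be derived from $p$, and whether a complete list exists.
In particular, is every language with a Maltsev and a majority polymorphism constructible from a second order conservative Maltsev language?

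We prove that the last question has a negative answer, and we give the complete list. It consists of two families of operators, indexed by $n\ge1$:
\begin{align*}
&P(x;y_1,\dots,y_n;z)\text{ symmetric in the }y_i,\\
&\qquad P(x;x,\dots,x;z)=z,\quad P(x;z,\dots,z;z)=x;\\
&S(z;x_1,\dots,x_n)\text{ symmetric in the }x_i,\\
&\qquad S(z;x,z,\dots,z)=x.
\end{align*}
Both are derived from $p$ by formulas similar to the one for $p'$.
The main work is the converse. A language with constants on a finite set that has these polymorphisms is constructible from a second order conservative Maltsev language, whatever the arities of its relations are and whether or not it is conservative (Theorem~\ref{mainTheorem}).
So, on finite sets, the two families imply all linear identities common to the languages of \cite{source}.
Neither family can be replaced by a finite system (Theorem~\ref{independenceTheorem}).
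The same method characterizes the languages with constants that are constructible from permutation constraints with lists (Theorem~\ref{permutationTheorem}). This class is strictly smaller and contains all finite Maltsev digraphs with constants (Theorem~\ref{digraphTheorem}).

Earlier work found particular identities in classes of this kind.
Maltsev digraphs have a majority polymorphism \cite{kazda} and a number of others, such as a minority \cite{digraphs}.
Conservative Maltsev languages have a minority polymorphism \cite{carbonnel}, and second order conservative languages with a Taylor polymorphism have bounded width \cite{kazdaBinary}.
Two results are closest to ours.
Bodirsky and Moorhead \cite{bodirskyMoorhead} represent conservative minority algebras by trees and construct all conservative Maltsev languages from one family of them. We also use trees, but the languages that we construct are given only by identities and need not be conservative.
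Meyer and Starke \cite{meyerStarke}, extending \cite{vucajZhuk}, show that a language with a Maltsev polymorphism and fully symmetric polymorphisms of all arities is constructible from the unary relations on $\Bool$. Their hypothesis already fails for the disequality relation on $\Bool$, and Theorems~\ref{mainTheorem} and~\ref{permutationTheorem} are counterparts of their theorem for two larger classes.
Maltsev languages on three elements are classified up to constructibility in \cite{three}.
The idea of building an operator by descending through a congruence lattice with the Chinese remainder theorem is due to Pixley, see \cite{kaarliPixley}. Our task is to make this descent without any arbitrary choice.

\section{Main definitions}

All domains are finite and nonempty, and $[d]=\{1,\dots,d\}$. Constraints are written as relations.

\begin{definition}
A language on $X$ is a set of relations on $X$. It is of second order if all its relations are unary or binary. It is conservative if it contains all unary relations, and it is a language with constants if it contains all one-element unary relations.
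A polymorphism of a language is an operator that preserves each of its relations when applied coordinatewise.
\end{definition}

Polymorphisms of a language with constants are idempotent. Polymorphisms of a conservative language are conservative: they always return one of their arguments.

\begin{definition}
A Maltsev operator satisfies $p(x,x,y)=p(y,x,x)=y$, and a majority operator satisfies $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$.
A Maltsev language is a language with a Maltsev polymorphism.
\end{definition}

\begin{definition}
An operator $P(x;y_1,\dots,y_n;z)$ is called an inner operator of rank $n$ if it is invariant under all permutations of $y_1,\dots,y_n$ and
$$P(x;x,\dots,x;z)=z,\qquad P(x;z,\dots,z;z)=x.$$
An operator $S(z;x_1,\dots,x_n)$ is called an outer operator of rank $n$ if it is invariant under all permutations of $x_1,\dots,x_n$ and
$$S(z;x,z,\dots,z)=x.$$
\end{definition}

An inner operator of rank $1$ is a Maltsev operator. An outer operator $S(y;x,z)$ of rank $2$ is a Maltsev operator $p(x,y,z)$ that is symmetric in $x$ and $z$.

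\begin{definition}
A linear identity is an equality in which each side is a variable or a single operator symbol applied to variables.
A language satisfies a system of linear identities if the symbols can be interpreted as its polymorphisms so that all the identities hold.
\end{definition}

\begin{definition}
For a language $\Gamma$ on $X$ and a finite nonempty set $A$, let $\Pol_A(\Gamma)$ be the set of polymorphisms $c:X^A\to X$, with arguments indexed by $A$.
For a map $\pi:A\to A'$ define $\pi c\in\Pol_{A'}(\Gamma)$ by $(\pi c)(h)=c(h\circ\pi)$.
We say that $\Gamma$ constructs $\Delta$ if there are maps $\Xi:\Pol_A(\Gamma)\to\Pol_A(\Delta)$ with $\Xi(\pi c)=\pi\,\Xi(c)$ for all $\pi$ and $c$.
\end{definition}

Such a $\Xi$ is known as a minion homomorphism. By \cite{wonderland}, it exists if and only if $\Gamma$ pp-constructs $\Delta$, and every language is equivalent in this sense to a language with constants.
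If both languages have constants, then $\Xi$ maps projections to projections, so $\Delta$ satisfies every system of linear identities that $\Gamma$ satisfies.

\begin{definition}
For words $x,y\in[d]^d$ write $x\sim_j y$ if their first $j$ letters agree.
The tree language $T_d$ on $[d]^d$ consists of all unary relations, the relations $\sim_1,\dots,\sim_d$, and the graphs of all permutations of $[d]^d$ that preserve $\sim_1,\dots,\sim_d$.
\end{definition}

\begin{definition}
For a language $\Delta$ on $B$, regard $B$ as an algebra whose operations are all polymorphisms of $\Delta$.
Let $\K(\Delta)$ be the class of algebras isomorphic to quotients of nonempty subalgebras of $B$.
\end{definition}

The class $\K(\Delta)$ is closed under subalgebras and quotients. Every polymorphism of $\Delta$ acts on its members and keeps its identities there.
The least and the greatest congruence of an algebra are denoted by $\mathbf 0$ and $\mathbf 1$.
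We use the following standard facts about a Maltsev language $\Delta$ with constants.
\begin{itemize}
\item[(F1)] Every nonempty binary relation preserved by all polymorphisms has the form $\{(a_1,a_2)\in A_1\times A_2:\pi_1(a_1)=\pi_2(a_2)\}$, where $A_1,A_2$ are subalgebras of $B$ and $\pi_i:A_i\to A_0$ are surjective homomorphisms \cite[Section~3]{three}.
\item[(F2)] If $\Delta$ has no majority polymorphism, then some $C\in\K(\Delta)$ with $|C|\ge2$ carries an abelian group for which all operations of $C$ are additive. Indeed, some member of $\K(\Delta)$ has an abelian monolith \cite[Theorem~3.9]{three}, and by idempotence and \cite[Lemma~3.3]{three} any nontrivial class of it can serve as $C$.
\item[(F3)] If $\Delta$ has a majority polymorphism, then the congruences of each member of $\K(\Delta)$ permute and form a distributive lattice. Consequently, a system $x\equiv a_\theta\pmod\theta$ is solvable whenever $a_\theta\equiv a_\eta\pmod{\theta\vee\eta}$ for all its congruences $\theta,\eta$ \cite{kaarliPixley}.
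\item[(F4)] If $\Delta$ has a majority polymorphism, then an operator that preserves all the binary relations in (F1) is a polymorphism of $\Delta$ \cite{bakerPixley}.
\end{itemize}

\section{The result}

We begin with the two new derivative operators.

\begin{definition}
For a Maltsev operator $p$ put
$$P_n(x;y_1,\dots,y_n;z)=\begin{cases}x,&\text{if }p(x,y_i,z)=x\text{ for all }i,\\ z,&\text{otherwise.}\end{cases}$$
Call an index $i$ isolated in $(z;x_1,\dots,x_n)$ if $p(x_i,u,v)=p(u,v,x_i)=x_i$ for all $u,v\in\{z\}\cup\{x_j:j\ne i\}$, and put
$$S_n(z;x_1,\dots,x_n)=\begin{cases}x_i,&\text{if }i\text{ is isolated},\\ z,&\text{if no index is isolated.}\end{cases}$$
\end{definition}

If two different indices $i,j$ are isolated, then $x_i=p(x_i,z,x_j)=x_j$, so $S_n$ is well defined.

\begin{lemma}\label{derivativeLemma}
Let $p$ be a Maltsev polymorphism of a second order conservative language $\Gamma$. Then $P_n$ is an inner and $S_n$ is an outer polymorphism of $\Gamma$.
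\end{lemma}
\begin{proof}
The symmetries are evident, and the other identities follow from the Maltsev identities. Both operators are conservative, so they preserve unary relations.
Let $E\in\Gamma$ be binary.

Apply $P_n$ to pairs $(x,x'),(y_i,y_i'),(z,z')\in E$. If the same case of the definition occurs in both coordinates, the result is $(x,x')$ or $(z,z')$.
Otherwise, after transposing $E$ if necessary, the result is $(x,z')$, and for some $i$ we have $p(x,y_i,z)=x$ and $p(x',y_i',z')\ne x'$.
We argue as in \cite{source}. Since $p$ is conservative, $(x,z')\in E$ or $(x,y_i')\in E$.
In the second case $p$ applied to $(x,y_i'),(y_i,y_i'),(z,z')$ gives $(x,z')\in E$ as well.

Apply $S_n$ to pairs $(z,z'),(x_j,x_j')\in E$. If neither coordinate has an isolated index, the result is $(z,z')$.
Otherwise we may assume that $i$ is isolated in the first coordinate. Let $(u,u')$ and $(v,v')$ range over $(z,z')$ and the pairs $(x_j,x_j')$ with $j\ne i$.
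\begin{itemize}
\item Suppose $(x_i,u')\in E$ for some $(u,u')$. Then $p$ applied to $(x_i,u')$, $(u,u')$, $(v,v')$ gives $(x_i,v')\in E$ for every $(v,v')$. So $x_i$ is related to every possible value of the second coordinate.
\item Suppose $(x_i,u')\notin E$ for all $(u,u')$. The element $x_i$ is related to $p(x_i',u',v')$ and to $p(u',v',x_i')$. Since $p$ is conservative, both are equal to $x_i'$. So $i$ is isolated in the second coordinate too, and the result is $(x_i,x_i')$.\qedhere
\end{itemize}
\end{proof}

The rest of the section is devoted to the converse. The constructing language will be $T_d$.

\begin{lemma}\label{treeLemma}
$T_d$ is a second order conservative Maltsev language.
\end{lemma}
\begin{proof}
Let $l(x,y)$ be the length of the longest common prefix of $x$ and $y$. Put $p(x,y,z)=z$ if $l(x,y)>l(y,z)$, and $p(x,y,z)=x$ otherwise.
This is a conservative Maltsev operator, and it commutes with the permutations in $T_d$.
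If both lengths are at least $j$, then $x\sim_j z$. If not, the outcome of the comparison is determined by the first $j$ letters of $x,y,z$.
Thus these letters always determine the first $j$ letters of $p(x,y,z)$, and $p$ preserves $\sim_j$.
\end{proof}

\begin{lemma}\label{majorityLemma}
Let $\Delta$ be a language with constants on $d$ elements that has an inner polymorphism $P$ of a rank $n$ divisible by $d!$. Then $\Delta$ has a Maltsev and a majority polymorphism.
\end{lemma}
\begin{proof}
The operator $P(x;y,\dots,y;z)$ is Maltsev. If there is no majority polymorphism, take $C$ from (F2). Since $|C|$ divides $n$, symmetry and additivity give
$P(0;y,\dots,y;0)=n\cdot P(0;y,0,\dots,0;0)=0$ for all $y\in C$. Hence
$$0=P(0;y,\dots,y;y)=P(0;y,\dots,y;0)+P(0;0,\dots,0;y)=y,$$
which contradicts $|C|\ge2$.
\end{proof}

\begin{lemma}\label{naturalLemma}
Let $\Delta$ be a language with constants on $B$ that has a Maltsev and a majority polymorphism. Suppose that there are maps $\xi_A:\Pol_A(\Gamma)\to A$, $A\in\K(\Delta)$, such that
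\begin{equation}\label{natural}
\pi(\xi_A(c))=\xi_{A'}(\pi c)
\end{equation}
for every homomorphism $\pi:A\to A'$ in $\K(\Delta)$ and every $c$. Then $\Gamma$ constructs $\Delta$.
\end{lemma}
\begin{proof}
For $c\in\Pol_I(\Gamma)$ and a tuple $b:I\to B$ put $\Xi(c)(b)=\xi_B(bc)$. Then $\Xi(\pi c)=\pi\,\Xi(c)$ by definition.
Take a relation as in (F1) and tuples $b_1:I\to A_1$, $b_2:I\to A_2$ that are related coordinatewise, so that $\pi_1b_1=\pi_2b_2$.
By \eqref{natural} for the inclusion of $A_i$ in $B$, we have $\Xi(c)(b_i)=\xi_{A_i}(b_ic)\in A_i$.
By \eqref{natural} for $\pi_i$, the image of this element in $A_0$ is $\xi_{A_0}(\pi_ib_ic)$, which does not depend on $i$.
So $\Xi(c)$ preserves the relation, and by (F4) it is a polymorphism of $\Delta$.
\end{proof}

We will define $\xi_A(c)$ by induction on $|A|$. The proper quotients of $A$ prescribe a congruence class in which it must lie.
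The difficulty is that it must also be fixed by every automorphism of $A$ that fixes $c$, so we cannot take an arbitrary element of the class.
Polymorphisms of $T_d$ help because they single out elements that can be lifted from a quotient in a canonical way.

\begin{definition}
Let $|A|\le d$ and $1\le k\le d$. A flag of length $k$ on $A$ is a sequence $\varepsilon=(\varepsilon_1\supseteq\dots\supseteq\varepsilon_k)$ of equivalence relations on $A$ in which $\varepsilon_k$ is the equality.
A placement of $\varepsilon$ is a map $h:A\to[d]^d$ such that
$$h(a)\sim_jh(b)\iff(a,b)\in\varepsilon_j,\qquad j=1,\dots,k.$$
For $c\in\Pol_A(T_d)$, the value $\varepsilon[c]$ is the element $a\in A$ with $c(h)=h(a)$.

Let also $|A'|\le d$. For an inclusion $\iota:A\to A'$, the flag $\iota_*\varepsilon$ is obtained by adding the new elements to every $\varepsilon_j$ as one-element classes.
For a surjection $\pi:A'\to A$ and $k<d$, the flag $\pi^*\varepsilon$ of length $k+1$ consists of the preimages of $\varepsilon_1,\dots,\varepsilon_k$ followed by the equality.
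\end{definition}

\begin{lemma}\label{flagLemma}
The value $\varepsilon[c]$ is well defined. For $c\in\Pol_A(T_d)$ and $c'\in\Pol_{A'}(T_d)$,
$$(\iota_*\varepsilon)[\iota c]=\varepsilon[c],\qquad\pi\bigl((\pi^*\varepsilon)[c']\bigr)=\varepsilon[\pi c'].$$
\end{lemma}
\begin{proof}
To get a placement, number the classes of each $\varepsilon_j$, let the $j$-th letter of $h(a)$ be the number of the class of $a$, and let the remaining letters be $1$.
A placement is injective and $c$ is conservative, so exactly one $a$ satisfies $c(h)=h(a)$.
For two placements $h,h'$ the map $h(a)\mapsto h'(a)$ preserves the lengths of common prefixes. It therefore extends, level by level, to an automorphism of the tree of prefixes, and so to a permutation in $T_d$.
Since $c$ commutes with this permutation, both placements give the same $a$.

A placement of $\iota_*\varepsilon$ restricts to a placement of $\varepsilon$, which proves the first equality.
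For the second, let $h'$ be a placement of $\pi^*\varepsilon$, and let $s:A\to A'$ satisfy $\pi\circ s=\mathrm{id}$.
Then $h=h'\circ s$ is a placement of $\varepsilon$, and $h'\sim_kh\circ\pi$ coordinatewise. For $a'=(\pi^*\varepsilon)[c']$ and $a=\varepsilon[\pi c']$ we obtain
$$h'(a')=c'(h')\sim_kc'(h\circ\pi)=h(a)=h'(s(a)).$$
The $k$-th relation of $\pi^*\varepsilon$ is the kernel of $\pi$, so $\pi(a')=a$.
\end{proof}

In the next definition and two lemmas, $\Delta$ is a language with constants on $d\ge2$ elements, $P$ is its inner polymorphism of rank $N=(d!)^d$, and $S$ is its outer polymorphism of rank $d$.
We write $\K=\K(\Delta)$. By Lemma~\ref{majorityLemma}, fact (F3) applies to $\K$.

\begin{definition}
Expressions over $A\in\K$, and their values $e[c]\in A$ at $c\in\Pol_A(T_d)$, are defined recursively.
\begin{itemize}
\item A flag on the set $A$ is an expression, with the value defined above.
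\item Let $e,e'$ be expressions and let $\mu$ be a probability distribution on $A$ whose values are multiples of $1/N$. Then $\mathsf P(e;\mu;e')$ is an expression. Its value is $P(e[c];y_1,\dots,y_N;e'[c])$, where each $a\in A$ occurs $N\mu(a)$ times among the $y_i$.
\item Let $e$ be an expression and let $e_1,\dots,e_n$ be an unordered list of expressions, $1\le n\le d$. Then $\mathsf S(e;e_1,\dots,e_n)$ is an expression. Its value is $S(e[c];e_1[c],\dots,e_n[c],e[c],\dots,e[c])$.
\end{itemize}
An expression has height at most $k$ if all its flags have length at most $k$ and all values of its distributions are multiples of $(d!)^{-k}$.
\end{definition}

The values are well defined because of the symmetries of $P$ and $S$.
An expression $e$ over $A$ can be moved along three kinds of homomorphisms in $\K$.
For an isomorphism $g:A\to A'$, the expression $ge$ is obtained by renaming the elements.
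For an inclusion $\iota:A\to A'$, the expression $\iota_*e$ is obtained by replacing each flag $\varepsilon$ with $\iota_*\varepsilon$ and extending each distribution by zeros.
For a surjection $\pi:A'\to A$ and $e$ of height at most $k<d$, the expression $\pi^*e$ is obtained by replacing each flag $\varepsilon$ with $\pi^*\varepsilon$ and spreading each weight $\mu(a)$ evenly over $\pi^{-1}(a)$.
Since $|\pi^{-1}(a)|$ divides $d!$, the height of $\pi^*e$ is at most $k+1$.

\begin{lemma}\label{moveLemma}
For $c\in\Pol_A(T_d)$ and $c'\in\Pol_{A'}(T_d)$,
$$(ge)[gc]=g(e[c]),\qquad(\iota_*e)[\iota c]=e[c],\qquad\pi\bigl((\pi^*e)[c']\bigr)=e[\pi c'].$$
\end{lemma}
\begin{proof}
Use induction on $e$. For flags, the first equality is a renaming and the other two are Lemma~\ref{flagLemma}.
For the step, note that $g$, $\iota$ and $\pi$ commute with $P$ and $S$, and that $\pi$ maps the list $y_1,\dots,y_N$ of a spread distribution to the list of the original one, up to order.
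\end{proof}

\begin{lemma}\label{mainLemma}
There are maps $\xi_A:\Pol_A(T_d)\to A$, $A\in\K$, that satisfy \eqref{natural} for all homomorphisms in $\K$.
\end{lemma}
\begin{proof}
By induction on $m\le d$ we define, for $|A|\le m$ and $c\in\Pol_A(T_d)$, an expression $e(A,c)$ of height at most $|A|$ with the following properties:
\begin{itemize}
\item[(i)] $e(A',gc)=g\,e(A,c)$ for every isomorphism $g:A\to A'$;
\item[(ii)] the values $\xi_A(c)=e(A,c)[c]$ satisfy \eqref{natural} for all homomorphisms between algebras of size at most $m$.
\end{itemize}
For $|A|=1$ take the flag of length $1$. Now let $|A|=m>1$.
Let $A_c$ be the subalgebra of $A$ generated by the indices of the arguments on which $c$ depends. It is nonempty because $c$ is not constant.

\medskip
\emph{Case 1: $A_c\ne A$.} Let $\iota:A_c\to A$ be the inclusion. There is a unique $c_0\in\Pol_{A_c}(T_d)$ with $c=\iota c_0$. Put $e(A,c)=\iota_*e(A_c,c_0)$. Then $\xi_A(c)=\xi_{A_c}(c_0)$ by Lemma~\ref{moveLemma}.

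\medskip
\emph{Case 2: $A_c=A$.} For each congruence $\theta\ne\mathbf 0$ of $A$, let $\pi_\theta:A\to A/\theta$ be the quotient map, and put
$$e_\theta=\pi_\theta^*\,e(A/\theta,\pi_\theta c),\qquad a_\theta=e_\theta[c].$$
The height of $e_\theta$ is at most $m$. Lemma~\ref{moveLemma} gives $\pi_\theta(a_\theta)=\xi_{A/\theta}(\pi_\theta c)$. By (ii) for the map $A/\theta\to A/\eta$,
\begin{equation}\label{compatible}
a_\theta\equiv a_\eta\pmod\eta\qquad\text{whenever }\mathbf 0\ne\theta\subseteq\eta.
\end{equation}

Let $\Theta$ be the set of meet-irreducible congruences of $A$ other than $\mathbf 0$ and $\mathbf 1$.
Every congruence other than $\mathbf 0$ is an intersection of members of $\Theta$, where the empty intersection is $\mathbf 1$.
Also $|\Theta|<d$, since the number of meet-irreducible elements below the top of a finite distributive lattice is equal to its length.

We process $\Theta$ from the top in rounds. We keep an upward closed subset $U$ of $\Theta$ and an expression $f$ whose value $b=f[c]$ satisfies
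\begin{equation}\label{invariant}
b\equiv a_\eta\pmod\eta\qquad\text{for all }\eta\in U.
\end{equation}
At the start $U=\emptyset$ and $f=e_{\mathbf 1}$.
If $U\ne\Theta$, let $W$ be the set of all maximal elements of $\Theta\setminus U$.
For $\theta\in W$ let $\beta_\theta$ be the intersection of all $\eta\in(U\cup W)\setminus\{\theta\}$.
None of these $\eta$ is contained in $\theta$, since $U$ is upward closed and $W$ is an antichain. By distributivity and the meet-irreducibility of $\theta$,
$$\theta\vee\beta_\theta=\bigcap_\eta(\theta\vee\eta)\supsetneq\theta.$$
By the maximality of $\theta$, every member of $\Theta$ that contains $\theta\vee\beta_\theta$ lies in $U$. Modulo each such member, $b$ is congruent to $a_\theta$ by \eqref{invariant} and \eqref{compatible}.
Hence $(b,a_\theta)\in\theta\vee\beta_\theta$. Since congruences permute, the set
$$Y_\theta=\{y\in A:(b,y)\in\theta,\ (y,a_\theta)\in\beta_\theta\}$$
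is nonempty. Let $\mu_\theta$ be the uniform distribution on $Y_\theta$, and put
$$f_\theta=\mathsf P(e_\theta;\mu_\theta;f),\qquad f'=\mathsf S\bigl(f;(f_\theta)_{\theta\in W}\bigr).$$
These expressions have height at most $m$. The inner identities give
\begin{align*}
f_\theta[c]&\equiv P(a_\theta;b,\dots,b;b)=a_\theta\pmod\theta,\\
f_\theta[c]&\equiv P(a_\theta;a_\theta,\dots,a_\theta;b)=b\pmod{\beta_\theta}.
\end{align*}
Modulo $\eta\in U$ all the values $f_\theta[c]$ are congruent to $b$, so $f'[c]\equiv b\equiv a_\eta$.
Modulo $\theta\in W$ all of them except $f_\theta[c]$ are congruent to $b$, so $f'[c]\equiv S(b;a_\theta,b,\dots,b)=a_\theta$.
Thus \eqref{invariant} remains true when we replace $U$ with $U\cup W$ and $f$ with $f'$.

When $U=\Theta$, put $e(A,c)=f$. Let $\theta\ne\mathbf 0$ be any congruence. By \eqref{invariant} and \eqref{compatible}, the value $\xi_A(c)$ is congruent to $a_\theta$ modulo every member of $\Theta$ that contains $\theta$, and hence modulo $\theta$. Therefore
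\begin{equation}\label{quotients}
\pi_\theta(\xi_A(c))=\xi_{A/\theta}(\pi_\theta c)\qquad\text{for all }\theta\ne\mathbf 0.
\end{equation}

\medskip
\emph{Verification of (i).} No choices were made in either case.
An isomorphism $g:A\to A'$ restricts to an isomorphism $A_c\to A'_{gc}$, which settles Case~1 by induction.
In Case~2 it induces isomorphisms $A/\theta\to A'/g\theta$, so by induction it carries $e_\theta$ and $a_\theta$ to the corresponding objects for $A'$, $gc$ and $g\theta$.
In each round it then carries $W$, $\beta_\theta$, $Y_\theta$ and $f_\theta$ to the corresponding objects. The same holds for $f'$, because the list $(f_\theta)_{\theta\in W}$ is unordered.

\medskip
\emph{Verification of (ii).} Every homomorphism is a composition of a quotient map, an isomorphism and an inclusion.
For isomorphisms, \eqref{natural} follows from (i) and Lemma~\ref{moveLemma}.
By induction, only proper inclusions into an algebra $A$ of size $m$ and proper quotients of such an algebra remain.

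Let $\kappa:A_0\to A$ be a proper inclusion and let $c=\kappa c'$. Then $A_c\subseteq A_0$, so Case~1 applies, and $\xi_A(c)=\xi_{A_c}(c_0)=\xi_{A_0}(c')$ by induction for the inclusion of $A_c$ in $A_0$.
Let $\theta\ne\mathbf 0$. In Case~2, equation \eqref{natural} for $\pi_\theta$ is \eqref{quotients}. In Case~1 it follows from the induction hypothesis for $\pi_\theta\circ\iota:A_c\to A/\theta$.
\end{proof}

\begin{theorem}\label{mainTheorem}
For a language $\Delta$ with constants on a set of $d$ elements the following are equivalent.
\begin{itemize}
\item[(a)] Some second order conservative Maltsev language constructs $\Delta$.
\item[(b)] $\Delta$ satisfies every finite system of linear identities that is satisfied by all second order conservative Maltsev languages.
\item[(c)] $\Delta$ has inner and outer polymorphisms of all ranks.
\item[(d)] $\Delta$ has an inner polymorphism of rank $(d!)^d$ and an outer polymorphism of rank $d$.
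\item[(e)] $T_d$ constructs $\Delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Constructions preserve linear identities, so (a) implies (b). Lemma~\ref{derivativeLemma} shows that (b) implies (c), and (d) is a part of (c).
For $d=1$ statement (e) is trivial, and for $d\ge2$ it follows from (d) by Lemmas~\ref{majorityLemma}, \ref{mainLemma} and~\ref{naturalLemma}.
Finally, (e) implies (a) by Lemma~\ref{treeLemma}.
\end{proof}

\section{Neighbouring classes}

We first compare the class of Theorem~\ref{mainTheorem} with the class of all languages that have a Maltsev and a majority polymorphism.

\begin{definition}
For a prime $q$ put
$$B_q=\{00,11\}\cup\bigl(\{01,10\}\times\Z_q\bigr),\qquad B_q'=\bigl(\Bool^q\setminus\{1^q\}\bigr)\cup\bigl(\{1^q\}\times\Z_q\bigr).$$
Thus every element has a binary word, and some words require a label from $\Z_q$.
The permutation $\sigma$ adds $1$ to every label, and on $B_q'$ it also shifts every word cyclically by one position.
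The languages $\Delta_q$ on $B_q$ and $\Delta_q'$ on $B_q'$ consist of the constants, the graph of $\sigma$ and, for each position $i$, the equivalence relation of having the same $i$-th letter.
\end{definition}

\begin{lemma}\label{exampleLemma}
Let $q$ be a prime.
\begin{itemize}
\item[1.] $\Delta_q$ and $\Delta_q'$ have a Maltsev and a majority polymorphism.
\item[2.] They satisfy every system of linear identities with symbols of arity less than $q$ that can be satisfied by idempotent operators on $\Bool$.
\item[3.] $\Delta_q$ has outer polymorphisms of all ranks, but no inner one of rank $q$.
\item[4.] $\Delta_q'$ has inner polymorphisms of all ranks, but no outer one of rank $q$.
\end{itemize}
\end{lemma}
\begin{proof}
The fixed points of $\sigma$ are $00$ and $11$ in $B_q$, and $0^q$ in $B_q'$. Call the other elements moving.
Their orbits have size $q$, so there is a map $\lambda$ from the moving elements to $\Z_q$ that extends the labels and satisfies $\lambda(\sigma b)=\lambda(b)+1$.

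An idempotent Boolean operator $f$ can be lifted to either language. Apply $f$ letter by letter to the words of the arguments, and supply a label if the resulting word requires one.
The lift is a polymorphism provided that it is idempotent and that the supplied label grows by $1$ when $\sigma$ is applied to all arguments. Every rule below has these two properties.
Note that if no argument is moving, then no label is required.

1. Lift a Boolean Maltsev or majority operator. If the identities prescribe the value, use its label. Otherwise use $\lambda$ of the first moving argument.

2. Let $f$ have arity $n<q$, and let $b$ be a tuple of arguments, viewed as a map from $[n]$ to the domain. The Boolean operator $bf$ has arguments indexed by the domain.
If a label is required, then the number of moving elements on which $bf$ depends is between $1$ and $q-1$. Use the average in $\Z_q$ of $\lambda$ over these elements.
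The value of the lift at $b$ is now determined by $bf$ alone, and it is $a$ if $bf$ is the projection with index $a$. Hence the lifts satisfy all linear identities of the original operators.

3. Lift the Boolean outer operator that returns $z$ if the number of $i$ with $x_i\ne z$ is divisible by $q$, and $1-z$ otherwise.
If the outer identities prescribe the value, use its label. Otherwise use the label of $z$, if it has one.
In the remaining case $z\in\{00,11\}$, and a label is required only if the words $01$ and $10$ occur among the $x_i$ in numbers that differ modulo $q$.
Take the first of these two words whose number of occurrences is not divisible by $q$, and average the labels of its occurrences.
The lift is an outer polymorphism.

Suppose that $P$ is an inner polymorphism of rank $q$, and put
$$a=P\bigl(00;(01,0),\dots,(01,q-1);11\bigr).$$
The first letter of $a$ is that of $P(00;00,\dots,00;11)=11$, and the second is that of $P(00;11,\dots,11;11)=00$. So $a$ is moving.
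But $\sigma$ only permutes the middle arguments, so $\sigma a=a$, a contradiction.

4. Lift the Boolean inner operator that returns $x$ if all $y_i$ are equal to $z$, and $z$ otherwise.
If the resulting word is $1^q$, then $x$ or $z$ is moving.
If the inner identities prescribe the value, use its label. Otherwise use $\lambda$ of the first moving element among $x,z$.
The lift is an inner polymorphism.

Suppose that $S$ is an outer polymorphism of rank $q$. Put $a=S(0^q;u_1,\dots,u_q)$, where $u_i$ is the word with a single $1$ in position $i$.
The $i$-th letter of $a$ is that of $S(0^q;u_i,0^q,\dots,0^q)=u_i$. So $a$ has the word $1^q$ and is moving.
But $\sigma$ only permutes the $u_i$, so $\sigma a=a$, a contradiction.
\end{proof}

\begin{theorem}\label{independenceTheorem}
There are second order languages with constants that have a Maltsev and a majority polymorphism and are not constructed by any second order conservative Maltsev language.
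Moreover, in condition (c) of Theorem~\ref{mainTheorem} neither family can be replaced by a finite system of linear identities that is independent of $d$.
\end{theorem}
\begin{proof}
Every $\Delta_q$ is an example for the first claim, by Lemma~\ref{exampleLemma} and Theorem~\ref{mainTheorem}.
A finite system $\Sigma$ that replaces one of the families must hold in the language of all unary relations on $\Bool$. So it holds in $\Delta_q$ and $\Delta_q'$ for a prime $q$ greater than all its arities.
Then $\Delta_q$ satisfies $\Sigma$ and has all outer polymorphisms, $\Delta_q'$ satisfies $\Sigma$ and has all inner polymorphisms, and neither satisfies (c).
\end{proof}

We now turn to a smaller class, given by the constraints of unique games with lists.

\begin{definition}
The permutation language $U_d$ consists of all unary relations on $[d]$ and the graphs of all permutations of $[d]$.
An operator $R(z;y_1,\dots,y_n)$ is called a consensus operator of rank $n$ if it is invariant under all permutations of $y_1,\dots,y_n$ and $R(z;y,\dots,y)=y$.
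The standard consensus operator returns $z$ whenever the $y_i$ are not all equal.
\end{definition}

\begin{theorem}\label{permutationTheorem}
A language $\Delta$ with constants is constructed by some $U_d$ if and only if it has a Maltsev polymorphism and consensus polymorphisms of all ranks.
These languages form a proper subclass of the class of Theorem~\ref{mainTheorem}.
\end{theorem}
\begin{proof}
The language $U_d$ is preserved by the standard consensus operators and by the Maltsev operator that returns $z$ if $x=y$ and $x$ otherwise.
This proves the necessity and the inclusion of the classes.

Conversely, let $\Delta$ have a Maltsev polymorphism $p$ and consensus polymorphisms $R_n$. We may assume that its domain has $d\ge2$ elements.
The operators $p(x,R_n(x;y_1,\dots,y_n),z)$ are inner, so $\Delta$ has a majority polymorphism by Lemma~\ref{majorityLemma}.
For $A\in\K(\Delta)$ and $c\in\Pol_A(U_d)$, define $\ell(c)\in A$ by $c(h)=h(\ell(c))$, where $h:A\to[d]$ is injective. This does not depend on $h$, because $c$ commutes with all permutations.

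Define $\xi_A(c)$ by induction on $|A|$, in the notation of Lemma~\ref{mainLemma}. For $|A|=1$ there is only one possible value.
In Case~1 put $\xi_A(c)=\xi_{A_c}(c_0)$.
In Case~2 let $y_1,\dots,y_n$ be all the elements $y\in A$ with $\pi_\theta(y)=\xi_{A/\theta}(\pi_\theta c)$ for every $\theta\ne\mathbf 0$.
By induction the conditions for $\theta$ and $\eta$ agree modulo $\theta\vee\eta$, so $n\ge1$ by (F3). Put
$$\xi_A(c)=R_n(\ell(c);y_1,\dots,y_n).$$
The consensus identity in $A/\theta$ gives \eqref{quotients}. The value does not depend on the order of the $y_i$, so the definition commutes with isomorphisms.
Inclusions and quotient maps are treated exactly as in the verification of (ii) in Lemma~\ref{mainLemma}. By Lemma~\ref{naturalLemma}, $U_d$ constructs $\Delta$.

Finally, $T_2$ has no consensus polymorphism $R$ of rank $2$. Indeed, $R(21;11,12)\sim_1R(21;11,11)=11$, so $R(21;11,12)$ is $11$ or $12$.
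But by symmetry this value is fixed by the transposition of $11$ and $12$, whose graph belongs to $T_2$.
\end{proof}

The last theorem relates the result of \cite{source} to that of \cite{kazda}. Its proof follows Kazda's induction.

\begin{theorem}\label{digraphTheorem}
A language that consists of the constants and one binary relation with a Maltsev polymorphism is constructed by some $U_d$.
In particular, it satisfies every system of linear identities common to all second order conservative Maltsev languages.
\end{theorem}
\begin{proof}
Let $E\subseteq V^2$ have a Maltsev polymorphism $p$. By Theorem~\ref{permutationTheorem} it is enough to find a consensus operator of each rank $n$ that preserves $E$, since such an operator is idempotent. We use induction on $|V|$.

If $(a,b),(a',b),(a',b')\in E$, then $p$ gives $(a,b')\in E$. Hence $E$ is a union of nonempty blocks $L_k\times M_k$, $k\in V'$, where the sets $L_k$ are pairwise disjoint and so are the sets $M_k$.
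If $E$ is empty, or if $|V'|=|V|$ and thus $E$ is the graph of a permutation, take the standard consensus operator.

Otherwise let $E'=\{(k,k'):M_k\cap L_{k'}\ne\emptyset\}$.
Two pairs $(a,b),(a',b')\in E$ lie in the same block exactly when $(a,b')\in E$, so $p$ induces a Maltsev operator on $V'$.
It preserves $E'$, because $p$ preserves walks of length two in $E$. By induction $E'$ has a consensus polymorphism $R'$ of rank $n$.

We put two requirements on the value $R(v_0;v_1,\dots,v_n)$:
\begin{itemize}
\item if $v_i\in M_{k_i}$ for all $i$, then it must lie in $M_{R'(k_0;k_1,\dots,k_n)}$;
\item if $v_i\in L_{k_i'}$ for all $i$, then it must lie in $L_{R'(k_0';k_1',\dots,k_n')}$.
\end{itemize}
When both apply, they can be met together because $R'$ preserves $E'$.
If $v_1=\dots=v_n$, then this element meets the requirements and we take it. Otherwise we take the first element that meets them in a fixed order of $V$.
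The requirements are symmetric in $v_1,\dots,v_n$, so $R$ is a consensus operator.
It maps pairs from the blocks $k_0,\dots,k_n$ to a pair from the block $R'(k_0;k_1,\dots,k_n)$, and therefore it preserves $E$.
\end{proof}

\end{document}
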